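# Recovery Thresholds for Inference in Very Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-layer vector approximate message passing (ML-VAMP) estimates the input of a known random network from its output, and a scalar state evolution gives its error in high dimensions. This paper asks what the state evolution implies when many statistically identical layers are stacked. We consider ReLU networks with input dimension $K$, width $N$, depth $D$ and orthogonally invariant weights, observed through noiseless linear measurements. When $N/K$ and $D$ are large, at any relative rate, we determine the number of measurements that ML-VAMP needs, including the leading constant. This number first grows like $KD$ and then saturates, along a hyperbolic tangent, at order $\sqrt{NK}$. A number of measurements independent of the depth therefore suffices for efficient recovery. The weights enter only through the fourth moment of their singular values, and ill-conditioned weights need fewer measurements than orthogonal ones. The square-root law lies at a phase transition. The threshold at large depth is $O(K)$ if a bias activates more than half of the units, and it is of order $N$ if fewer than half are active.

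## I. Introduction

A generative network describes a high-dimensional signal by a short input vector, so the signal should be recoverable from few measurements [5]. Fletcher and Rangan [1] introduced ML-VAMP for this inference problem, building on VAMP [3] and multi-layer AMP [4]; see also [2]. They showed that its mean squared error (MSE) follows a deterministic *state evolution* (SE) when the weights are orthogonally invariant, with any bounded distribution of singular values. In their synthetic experiment, the biases are tuned so that a chosen fraction $\rho$ of the ReLUs is active, and the error is plotted against the number $M$ of measurements.

The SE can be iterated for any one network. However, the number of coupled equations grows with the depth, and the roles of the spectrum and of $\rho$ are not apparent from them. We ask whether a fixed number of measurements can suffice at every depth, and how the singular values and the active fraction decide this.

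In this work, we solve the SE at large depth. For an unbiased ReLU network, the recovery threshold of ML-VAMP satisfies
$$
M_*\sim\sqrt{\frac{2h_*NK}{\kappa}}\;\tanh\!\left(D\sqrt{\frac{\kappa h_*K}{8N}}\right) \tag{1}
$$
as $N/K$ and $D$ grow at any relative rate. Here $h_*\approx0.14$ is an explicit constant and $\kappa$ is the normalized fourth moment of the singular values. Orthogonal weights have $\kappa=1$ and Gaussian weights have $\kappa=2$. Theorem 1 gives a more general formula that covers all $\rho$ near $1/2$, and Theorem 2 treats every fixed $\rho\ne1/2$.

Earlier sufficient conditions grow with the depth. The bound of [5], which comes without an efficient algorithm, is $M=O(KD\log N)$. Efficient recovery for Gaussian weights was established for expanding networks in [6]–[8], and without expansion in [9], [10]. The best of these results at constant width, due to Cocola [10], requires both $M$ and $N$ to exceed $K\,\mathrm{poly}(D)$, up to logarithms. Our conditions on $M$ and $N$ do not involve $D$. On the other hand, those results are nonasymptotic and allow noise, whereas ours concern a Gaussian input and noiseless measurements in the large system limit of [1].

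The closest work on exact thresholds is by Aubin et al. [11], who evaluated the SE numerically for Gaussian networks with a few layers. Ma, Xu and Maleki [13] showed that spikier spectra lower the recovery threshold of expectation propagation in a single-layer model. Formula (1) quantifies a multi-layer effect of the same sign. Matzberger and Prochno [12] determined how depth amplifies worst-case noise in wide ReLU networks, without computational constraints.

Our analysis uses the arc-cosine kernel [14], and the transition at $\rho=1/2$ is located at the order-to-chaos boundary of forward signal propagation [15], [16]. The saturation in (1) is caused by the reverse messages, which forward propagation does not involve. We analyze it through a quantity that is nearly conserved from layer to layer, in the spirit of the first integrals used for spatially coupled chains [17].

## II. Network Model and Algorithm

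### A. Large System Model

Let $L=2D$. The input $\mathbf z_0\sim\mathcal N(0,\mathbf I_K)$ generates vectors $\mathbf z_1,\dots,\mathbf z_L\in\mathbb R^N$ and measurements $\mathbf y\in\mathbb R^M$ by
$$
\mathbf z_\ell=\mathbf W_\ell\mathbf z_{\ell-1}\quad(\ell\text{ odd}),\qquad
\mathbf z_\ell=\phi(\mathbf z_{\ell-1})\quad(\ell\text{ even}),\qquad
\mathbf y=\mathbf A\mathbf z_L. \tag{2}
$$
Throughout, $Z$ is a standard Gaussian variable. The activation is $\phi(p)=c_b(p-b)_+$, where the gain $c_b>0$ makes $\mathbb E\phi(Z)^2=1$. Put
$$\rho=\mathbb P(Z>b),\qquad \varepsilon=1-2\rho .$$

Let $\mathbf V_0,\dots,\mathbf V_L$ be independent Haar orthogonal matrices, independent of $\mathbf z_0$. We let $N\to\infty$ with $D$ fixed, $K/N\to\delta\in(0,1/36]$ and $M/N\to\mu\in(0,1)$. The matrices are
$$
\mathbf W_1=\frac1{\sqrt\delta}\mathbf V_1\begin{bmatrix}\operatorname{diag}(\mathbf s_{\rm in})\\ \mathbf 0\end{bmatrix}\mathbf V_0,\qquad
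\mathbf W_\ell=\mathbf V_\ell\operatorname{diag}(\mathbf s_\ell)\mathbf V_{\ell-1}\quad(\ell=3,5,\dots),\qquad
\mathbf A=[\mathbf I_M\ \ \mathbf 0]\mathbf V_L. \tag{3}
$$
Any right-orthogonally invariant $\mathbf A$ of full row rank is equivalent to this choice.

The entries of $\mathbf s_{\rm in}$ and $\mathbf s_\ell$ are deterministic and lie in $[0,S_{\max}]$. Their empirical distributions converge to those of random variables $S_{\rm in}$ and $S$, with
$$
\mathbb ES^2=\mathbb ES_{\rm in}^2=1,\qquad |S_{\rm in}^2-1|\le3\sqrt\delta,\qquad \kappa:=\mathbb ES^4 .
$$
After conditioning on the singular values, this includes i.i.d. Gaussian weights with variance equal to the inverse fan-in.

### B. ML-VAMP

For $v\in(0,1]$ and $\gamma\ge0$, associate with stage $\ell$ the scalar channel
$$
R^+\sim\mathcal N(0,1-v),\qquad P=R^++\sqrt v\,Z,\qquad
Q=\begin{cases}S_\ell P,&\ell\text{ odd},\\ \phi(P),&\ell\text{ even},\end{cases}\qquad R^-=Q+U. \tag{4}
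$$
Here $U\sim\mathcal N(0,1/\gamma)$, the variables $R^+,Z,S_\ell,U$ are independent, and $R^-$ is absent when $\gamma=0$. We take $S_\ell=S$ for $\ell\ge3$. The variable $S_1$ equals $S_{\rm in}/\sqrt\delta$ with probability $\delta$ and is zero otherwise.

Let $g_\ell^+$ and $g_\ell^-$ be the posterior means of $Q$ and $P$ given $R^+$, $R^-$ and, for odd $\ell$, $S_\ell$. Let $\mathcal E_\ell^+(v,\gamma)$ and $\mathcal E_\ell^-(v,\gamma)$ be their MSEs, and define
$$
\mathcal V_\ell(v,\gamma)=\Big(\frac1{\mathcal E_\ell^+}-\gamma\Big)^{-1},\qquad
\Gamma_\ell(v,\gamma)=\frac1{\mathcal E_\ell^-}-\frac1v. \tag{5}
$$
The SE of [1] tracks forward variances $v_{k\ell}$ and reverse precisions $\gamma_{k\ell}$. With $v_{k0}=1$ and $\gamma_{0\ell}=0$, iteration $k=0,1,\dots$ is
$$
\begin{aligned}
v_{k\ell}&=\mathcal V_\ell(v_{k,\ell-1},\gamma_{k\ell}),&&\ell=1,\dots,L,\\
\gamma_{k+1,L}&=\mu/\big((1-\mu)v_{kL}\big),\\
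\gamma_{k+1,\ell-1}&=\Gamma_\ell(v_{k,\ell-1},\gamma_{k+1,\ell}),&&\ell=L,\dots,2.
\end{aligned} \tag{6}
$$

We run ML-VAMP with these precomputed parameters. Starting from $\mathbf r^+_{k0}=\mathbf 0$ and $\mathbf r^-_{0\ell}=\mathbf 0$, its updates, in the same order as (6), are
$$
\begin{aligned}
\hat{\mathbf z}&=\mathbf g_\ell^+(\mathbf r^+_{k,\ell-1},\mathbf r^-_{k\ell}),&
\mathbf r^+_{k\ell}&=\hat{\mathbf z}+\gamma_{k\ell}v_{k\ell}(\hat{\mathbf z}-\mathbf r^-_{k\ell}),\\
&&\mathbf r^-_{k+1,L}&=\mathbf r^+_{kL}+\mu^{-1}\mathbf A^{\sf T}(\mathbf y-\mathbf A\mathbf r^+_{kL}),\\
\hat{\mathbf z}&=\mathbf g_\ell^-(\mathbf r^+_{k,\ell-1},\mathbf r^-_{k+1,\ell}),&
\mathbf r^-_{k+1,\ell-1}&=\hat{\mathbf z}+\frac{\hat{\mathbf z}-\mathbf r^+_{k,\ell-1}}{\gamma_{k+1,\ell-1}v_{k,\ell-1}}.
\end{aligned} \tag{7}
$$
Each $\mathbf g_\ell^\pm$ applies $g_\ell^\pm$ componentwise, with the parameters $(v,\gamma)$ of its two arguments. In a linear stage it acts in the singular vector coordinates (3). The estimate of the input is
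$$\hat{\mathbf z}_{k0}=\gamma_{k1}(\mathbf I+\gamma_{k1}\mathbf W_1^{\sf T}\mathbf W_1)^{-1}\mathbf W_1^{\sf T}\mathbf r^-_{k1}.$$

## III. State Evolution at Large Depth

### A. The Recovery Threshold

The SE theorems of [1], [2] assume Lipschitz estimation functions. Their method also gives the following statement, which needs no such assumption on the ReLU posterior means.

**Proposition 1.** *For every fixed $k$, in probability,*
$$
\lim_{N\to\infty}\frac1K\|\hat{\mathbf z}_{k0}-\mathbf z_0\|^2=\mathrm{mse}_k:=\mathbb E\frac1{1+\gamma_{k1}S_{\rm in}^2/\delta}. \tag{8}
$$

*Proof.* See Appendix B. ∎

We say that ML-VAMP *recovers the input* if $\mathrm{mse}_k\to0$. Any fixed accuracy is then reached in a number of iterations independent of $N$. Recovery is monotone in $\mu$ by Lemma 1 below. Let $\mu_*$ be the infimum of the ratios $\mu$ for which it holds, with $\mu_*=1$ if there are none, and write $M_*=\mu_*N$.

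### B. Main Results

Let $a=2\sqrt2/(3\pi)$, and define
$$
F(v)=v-\frac{\sin\theta-\theta\cos\theta}{\pi},\qquad\theta=\arccos(1-v). \tag{9}
$$
With $F^j$ denoting the $j$th iterate of $F$, set
$$
h(u)=a\,\frac{1-u}{u}\lim_{j\to\infty}\frac{F^j(u)^{3/2}}{(F^j)'(u)},\qquad 0<u<1. \tag{10}
$$
Appendix D shows that $h$ is positive and continuous and vanishes at both ends of the interval. Let $h_*$ be its maximum and $u_*$ its largest maximizer. Approximately, $h_*\approx0.14$ and $u_*\approx0.4$; the proofs do not use these values. Finally, define
$$
\omega=\sqrt{\varepsilon^2+2\kappa h_*\delta},\qquad
Y(t)=\frac{2h_*\delta}{\omega\coth(\omega t/4)-\varepsilon}. \tag{11}
$$
The function $Y$ increases from $0$ to $Y(\infty)=(\omega+\varepsilon)/\kappa$.

**Theorem 1.** *For every $\eta\in(0,1)$ there is $c>0$, depending only on $\eta$ and $S_{\max}$, such that the following hold whenever $\delta\le c$ and $|\varepsilon|\le c$.*

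*(a) If $D\ge1/c$ and $\mu\ge(1+\eta)Y((1+\eta)D)$, then ML-VAMP recovers the input.*

*(b) If $D\ge1/c$ and $\mu\le(1-\eta)Y((1-\eta)D)$, then $\mathrm{mse}_k\ge u_*$ for all $k$.*

*(c) If $\mu\ge(1+\eta)Y(\infty)$, then ML-VAMP recovers the input at every depth $D\ge1$.*

*Proof.* See Appendix D. ∎

**Theorem 2.** *Fix $\rho\ne1/2$. There are $c,C>0$, depending only on $\rho$ and $S_{\max}$, such that the following hold for all $D\ge1$.*

*(a) If $\rho>1/2$, $\delta\le c$ and $\mu\ge C\delta$, then ML-VAMP recovers the input.*

*(b) If $\rho<1/2$ and $\mu\le c$, then $\mathrm{mse}_k\ge1-C(\mu/\delta)e^{-cD}$ for all $k$.*

*Proof.* See Appendix E. ∎

We outline the mechanism behind Theorem 1. Recovery fails when the SE stops at a fixed point. At such a point put $x=a\sqrt v$ and $y=\kappa\gamma v/(1+\gamma v)$. As functions of the layer index, these approximately satisfy
$$
x'=\tfrac12x(\varepsilon-x-y),\qquad y'=\tfrac12xy, \tag{12}
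$$
with $y=\kappa\mu$ at the output. The variable $x$ is proportional to the fraction of units whose sign is uncertain, and these units weaken the reverse message in each layer. For $\varepsilon=0$ and no reverse message, $x$ decays like $2/j$ in layer $j$, so the losses are not summable. The term $-y$ makes them summable.

The system (12) conserves $I=xy+y^2/2-\varepsilon y$. The first layers set $I\approx\kappa\delta h(u)$, where $u$ is the MSE of the input. Eliminating $x$ leaves a Riccati equation for $y$, whose solution at $u=u_*$ is $\kappa Y$. The main task in the proof is to bound the drift of $I$ independently of the number of layers.

## IV. Consequences

*Unbiased networks.* For $\varepsilon=0$, the function $Y$ is a multiple of a hyperbolic tangent. It is concave, so Theorem 1 gives (1). In particular,
$$
M_*\sim\tfrac12h_*KD\quad\text{if }1\ll D\ll\sqrt{N/K},\qquad
M_*\sim\sqrt{2h_*NK/\kappa}\quad\text{if }1\ll\sqrt{N/K}\ll D .
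$$

*Conditioning of the weights.* In the first regime the spectrum has no effect at leading order. In the second, orthogonal hidden weights are the worst choice, since $\kappa\ge1$ with equality only for $S\equiv1$. They need $\sqrt2$ times as many measurements as Gaussian weights. This contrasts with initialization for training, where a concentrated Jacobian spectrum is sought [18].

*Fraction of active units.* As $\delta,\varepsilon\to0$, both $\sup_D M_*$ and $\liminf_{D\to\infty}M_*$ are asymptotic to
$$
NY(\infty)\sim\begin{cases}
h_*K/(2\rho-1),&2\rho-1\gg\sqrt\delta,\\
\sqrt{2h_*NK/\kappa},&|2\rho-1|\ll\sqrt\delta,\\
2(1-2\rho)N/\kappa,&1-2\rho\gg\sqrt\delta.
\end{cases} \tag{13}
$$
Sparser activations therefore make inference harder for ML-VAMP. For any fixed $\rho<1/2$ and $M\le cN$, its estimate is asymptotically no better than zero as the depth grows.

These lower bounds concern the algorithm. The range of the network lies in a finite union of $K$-dimensional affine spaces, so $K+1$ measurements already determine $\mathbf z_L$ almost surely.

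## V. Conclusions

We have found the recovery threshold of ML-VAMP for deep ReLU networks near the critical bias, as an explicit function of the width, the depth, the active fraction and one moment of the weight spectrum. For unbiased networks, the cost of depth saturates at order $\sqrt{NK}$. Our limits take the dimensions to infinity first, and we have not bounded the number of iterations in terms of $D$. We also leave open whether another efficient algorithm can improve on (1).

## Appendix A: Error Functions

In Appendices A and C, constants depend only on $S_{\max}$ and on a bound $B\ge\max(1,|b|)$.

**Lemma 1.** *The maps (5) are continuous, $0<\mathcal V_\ell\le1$, and $\Gamma_\ell>0$ for $\gamma>0$. The map $\mathcal V_\ell$ is nondecreasing in $v$ and nonincreasing in $\gamma$, and $\Gamma_\ell$ has the opposite monotonicities. Consequently, $v_{k\ell}$ is nonincreasing and $\gamma_{k\ell}$ is nondecreasing in both $k$ and $\mu$. If $(v_\ell,\gamma_\ell)$ is a fixed point of (6) for some $\mu'\ge\mu$, then $\gamma_{k\ell}\le\gamma_\ell$ for all $k$.*

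*Proof.* The posterior means are continuous in their arguments and parameters. They also have linear growth, locally uniformly in $(v,\gamma)$. This is clear for linear stages. For a ReLU stage, Jensen's inequality bounds the relative entropy of the posterior of $P$ with respect to $\mathcal N(r^+,v)$ by
$$\tfrac\gamma2\,\mathbb E\big(\phi(r^++\sqrt vZ)-r^-\big)^2 .$$
By the entropy variational inequality, the posterior mean of $(P-r^+)^2/(4v)$ exceeds this by at most $\ln\mathbb Ee^{Z^2/4}$. This proves linear growth, and dominated convergence gives continuity of $\mathcal E_\ell^\pm$.

Observing $R^+$ is equivalent to observing $P$ in independent Gaussian noise of precision $1/v-1$. Both errors therefore decrease when either precision increases. Now let $m(t)$ be the MMSE of a variable observed in Gaussian noise of precision $t$, with side information. Then $-m'(t)$ is the second moment of the posterior variance [19]. Hence $m'\le-m^2$, and $1/m(t)-t$ is nondecreasing. These two facts give all four monotonicities.

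The posterior is nondegenerate with positive probability, so $0<\mathcal V_\ell(v,\gamma)\le\mathcal E_\ell^+(v,0)\le\mathbb EQ^2=1$. For $\gamma>0$, the observation $R^-$ is conditionally correlated with $P$, so $\mathcal E_\ell^-<v$. The statements about (6) follow by induction. ∎

Put $s=\gamma v$ and define
$$
\alpha_\ell^+(v,s)=\gamma\mathcal E_\ell^+,\qquad\alpha_\ell^-(v,s)=1-\mathcal E_\ell^-/v. \tag{14}
$$
The function $\alpha^-_\ell$ is nondecreasing in $s$, and (5) becomes
$$
\frac{\gamma\mathcal V_\ell}{1+\gamma\mathcal V_\ell}=\alpha_\ell^+,\qquad
\frac{v\Gamma_\ell}{1+v\Gamma_\ell}=\alpha_\ell^-,\qquad
\frac{\mathcal V_\ell}{v}=\frac{\alpha_\ell^+}{s(1-\alpha_\ell^+)}. \tag{15}
$$
For a linear stage $\ell\ge3$, Gaussian conditioning gives
$$
\alpha_\ell^+=\alpha_\ell^-=\mathbb E\frac{sS^2}{1+sS^2}=s-\kappa s^2+O(s^3). \tag{16}
$$

For a ReLU stage, let $F_b(v)=\mathcal E_\ell^+(v,0)=1-\mathbb E\phi(P)\phi(P')$, where $P,P'$ are standard Gaussians with correlation $1-v$. Differentiation in the correlation gives
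$$
F_b'(v)=c_b^2\,\mathbb P(P>b,P'>b)\ge c_b^2\rho^2,\qquad
F_b''(v)=-\frac{c_b^2e^{-b^2/(2-v)}}{2\pi\sqrt{v(2-v)}}. \tag{17}
$$
Thus $F_b$ is increasing and strictly concave, $F_b(0)=0$, and $F_0=F$. Set $\chi=F_b'(0)=c_b^2\rho$. Since $\mathbb E(Z-b)_+^2=\rho-b\,\mathbb E(Z-b)_+$,
$$
\operatorname{sign}(\chi-1)=\operatorname{sign}\varepsilon,\qquad \chi=1+\varepsilon+O(\varepsilon^2),\qquad c_b^2=2+O(|\varepsilon|). \tag{18}
$$

The factor $\sqrt v$ in the next lemma will let us sum the remainders over arbitrarily many layers.

**Lemma 2.** *Let $\psi(s)=\chi s/(1+c_b^2s)$. In a ReLU stage, uniformly in $v\in(0,1]$ and $s\ge0$,*
$$
\begin{aligned}
\alpha_\ell^+&=\psi(s)+s\big(F_b(v)/v-\chi\big)+O(\sqrt v\,s^2),\\
\alpha_\ell^-&=\psi(s)+s\big(F_b'(v)-\chi\big)+O(\sqrt v\,s^2).
\end{aligned} \tag{19}
$$
*In every stage $\ell\ge2$,*
$$
\alpha_\ell^+\ge cs/(1+s). \tag{20}
$$

*Proof.* In a ReLU stage, condition on $r=(R^+-b)/\sqrt v$. Then $Q=\phi(R^+)+\sqrt vX$, where
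$$X=c_b[(r+Z)_+-r_+],\qquad |X|\le c_b|Z| .$$
Let $m^+(r,s)$ and $m^-(r,s)$ be the MMSEs of $X$ and $Z$ given $\sqrt sX+\mathcal N(0,1)$. Then $\alpha_\ell^+=s\,\mathbb Em^+$ and $\alpha_\ell^-=1-\mathbb Em^-$.

Realize the observation as $sX$ plus a Brownian motion at time $s$. The filtering equation [20] states that posterior means satisfy $d\langle f\rangle=\operatorname{Cov}_s(f,X)\,dB_s$, where $B_s$ is the innovation Brownian motion. Write $C_{XX}$, $C_{ZX}$, $C_{ZXX}$ for posterior central moments. Itô's formula gives $dC_{ZX}=C_{ZXX}\,dB_s-C_{ZX}C_{XX}\,ds$, and likewise for the variances. Hence
$$
\partial_sm^+=-\mathbb EC_{XX}^2,\qquad
\partial_sm^-=-\mathbb EC_{ZX}^2,\qquad
\partial_s^2m^-=\mathbb E[2C_{ZX}^2C_{XX}-C_{ZXX}^2].
$$
Each right side is the expectation of a fixed polynomial in six conditionally independent posterior samples of $(Z,X)$. All moments of these samples are bounded uniformly in $r$ and $s$.

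Compare $X$ with $\bar X=c_bZ\,1_{\{r>0\}}$. They agree on $\{|Z|<|r|\}$. The two joint laws of $(Z,X)$ and the observation are therefore within $e^{-r^2/2}$ in total variation. The posterior laws are on average within twice this distance, so the laws of the six samples are within $13e^{-r^2/2}$. By Cauchy–Schwarz, replacing $X$ by $\bar X$ changes each derivative above by at most $Ce^{-r^2/4}$.

For $\bar X$ we have $s\bar m^+=1-\bar m^-=1_{\{r>0\}}\psi(s)/\rho$. Moreover, $\mathbb Ee^{-r^2/4}\le C\sqrt v$, because the density of $r$ is at most $\sqrt v$ when $v\le1/2$. Since $\rho=\mathbb P(r+Z>0)$, this also gives $|\mathbb P(r>0)-\rho|\le C\sqrt v$. Therefore
$$
\big|\partial_s\big((\alpha_\ell^+-\psi)/s\big)\big|+\big|\partial_s^2(\alpha_\ell^--\psi)\big|\le C\sqrt v .
$$
At $s=0$ we have $\mathbb Em^+=F_b(v)/v$ and $\alpha_\ell^-=0$. Gaussian integration by parts gives
$$\partial_s\alpha_\ell^-\big|_{s=0}=c_b^2\,\mathbb E\big[\mathbb P(Z>-r\mid r)^2\big]=F_b'(v).$$
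Taylor's theorem now proves (19).

For linear stages, (20) follows from (16) and $S\le S_{\max}$. For a ReLU stage, reveal whether the event $\{r\ge-2B,\ Z>2B\}$ occurs. Its probability is bounded below, since $\mathbb P(r\ge-2B)$ is at least $1/2$ for $v\ge1/4$ and at least $\mathbb P(\sqrt{3/4}\,Z\ge B)$ otherwise. On this event, $X$ is a known translate of $c_bZ$ conditioned on $Z>2B$. Let $\mathsf h$ and $\sigma^2$ be its differential entropy and variance. The Gaussian maximum entropy and capacity bounds show that its MMSE is at least $e^{2\mathsf h}/(2\pi e(1+s\sigma^2))$. This proves (20). ∎

## Appendix B: Proof of Proposition 1

We follow the conditioning method of [1], [3]. A finite collection of vectors *converges* if the joint empirical law of its components converges in Wasserstein-2 distance, in probability. Continuous componentwise maps of linear growth preserve convergence. They also preserve differences of norm $o(\sqrt N)$ between convergent collections.

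Write each linear stage, and the measurement stage, in its singular vector coordinates. Pad $\mathbf V_0\mathbf z_0$ to length $N$ with independent Gaussians. The network and the algorithm then consist of such componentwise maps and of multiplications by $\mathbf V_\ell$ or $\mathbf V_\ell^{\sf T}$, $1\le\ell\le L$. We apply $\mathbf V_\ell$ to the true signal and the forward messages. We apply $\mathbf V_\ell^{\sf T}$ to the reverse errors, which are the reverse messages minus the true signal.

*One multiplication.* Suppose that $\mathbf V$ has so far been used only through relations $\mathbf a_i=\mathbf V\mathbf b_i$, whose vectors have limits $A_i$ and $B_i$. Let a new vector $\mathbf q$ have limit $Q'$. Write $\sum\beta_iB_i$ for the $L^2$ projection of $Q'$ on the span of the $B_i$, and $\sigma$ for the norm of the residual. Then, jointly with the other vectors of its stage,
$$
\mathbf V\mathbf q\ \text{ converges to }\ \sum_i\beta_iA_i+\sigma G, \tag{21}
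$$
where $G$ is a fresh standard Gaussian. The same rule holds for $\mathbf V^{\sf T}$.

Indeed, given the past, the component of $\mathbf q$ orthogonal to the $\mathbf b_i$ is mapped to a uniformly directed vector orthogonal to the $\mathbf a_i$ [3]. Writing this vector as a normalized projected Gaussian proves (21) when the Gram matrix of the $B_i$ is nonsingular. To keep it nonsingular, replace $\mathbf V\mathbf q$ by $\sum\beta_i\mathbf a_i$ whenever $\sigma=0$, and record no new relation. This changes each of the finitely many later vectors by $o(\sqrt N)$.

*Induction.* We maintain the following description of each stage. The limits $(P,R_0^+,R_1^+,\dots)$ of the true input and the incoming forward messages are centered and jointly Gaussian. So are the limits $(U_1,U_2,\dots)$ of the incoming reverse errors. These two families and the singular value are independent. Each triple $(P,R_i^+,U_j)$ has the law (4) with the corresponding SE parameters.

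For a forward update, write $\Delta=g^+-Q$ and $v'=\mathcal V_\ell(v,\gamma)$. The orthogonality principle gives
$$\mathbb E\Delta^2=\mathbb E\Delta U=-\mathbb E\Delta Q=\mathcal E^+ .$$
The outgoing message is $R'=Q+v'(\Delta/\mathcal E^+-\gamma U)$. Hence
$$
\mathbb ER'U=0,\qquad\mathbb E(R'-Q)^2=-\mathbb E(R'-Q)Q=v' .
$$
Terms involving $U$ are omitted when $\gamma=0$. By Gaussian regression on $U$, the message $R'$ is orthogonal to every incoming reverse error. So is $Q$.

For a reverse update, write $\Delta=g^--P$ and $\gamma'=\Gamma_\ell(v,\gamma)$. The outgoing error is $U'=(\Delta/\mathcal E^--(R^+-P)/v)/\gamma'$. The orthogonality principle gives
$$
\mathbb EU'P=\mathbb EU'R^+=0,\qquad\mathbb E(U')^2=1/\gamma' .
$$
By regression on $(P,R^+)$, this error is orthogonal to the whole forward family. In the measurement stage, the outgoing error is $(R^+-P)(1-\iota/\mu)$, where $\iota$ is an independent Bernoulli variable of mean $\mu$. It has the same orthogonality, and its second moment is $v(1-\mu)/\mu$.

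In (21), the projection of a forward vector therefore involves only earlier forward vectors. The projection of a reverse error involves only earlier reverse errors. This preserves Gaussianity and independence. The second moments carry over because $\mathbf V_\ell$ preserves inner products. The induction is complete, and (8) is the MMSE of the resulting Gaussian channel in stage 1. ∎

## Appendix C: Fixed Points of the State Evolution

**Lemma 3.** *There is $\mu_0>0$, independent of $D$ and $\delta$, such that for $\mu\le\mu_0$ either $\mathrm{mse}_k\to0$, or (6) converges to a fixed point with all $v_\ell,\gamma_\ell\in(0,\infty)$.*

*Proof.* Put $\beta_{k\ell}=\gamma_{k+1,\ell}v_{k\ell}/(1+\gamma_{k+1,\ell}v_{k\ell})$, so that $\beta_{kL}=\mu$. Lemma 1 gives $\mathcal V_\ell(v_{k,\ell-1},\gamma_{k+1,\ell})\le v_{k\ell}$. By (15),
$$
\alpha_\ell^+\le\beta_{k\ell},\qquad\alpha_\ell^-=\beta_{k,\ell-1}\qquad\text{at }v=v_{k,\ell-1},\ s=\gamma_{k+1,\ell}v_{k,\ell-1}. \tag{22}
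$$
Using (20), choose $\mu_0$ so that $\alpha_\ell^+\le2\mu_0$ forces $s\le1$.

Let $v_\ell,\gamma_\ell$ be the monotone limits, and suppose that $\mathrm{mse}_k\not\to0$. Then $\gamma_1<\infty$ and $v_1>0$. Suppose that some $v_m$ vanishes, and take the first such $m$. Since $\mathcal V_\ell(v,\gamma)\le\mathcal V_\ell(v,0)\le Cv$, we have $v_\ell=0$ for all $\ell\ge m$.

By (16), (17) and (19), $|\alpha_\ell^+-\alpha_\ell^-|\le C\sqrt v$ for $s\le1$. Downward induction in (22) therefore gives $\limsup_k\beta_{k\ell}\le\mu$ for $\ell=L,\dots,m$. At stage $m$ this forces $\gamma_m\le1/v_{m-1}<\infty$. Then $v_m=\mathcal V_m(v_{m-1},\gamma_m)>0$, a contradiction.

Thus all $v_\ell$ are positive. Continuity in the reverse pass shows that all $\gamma_\ell$ are finite and that the limit is a fixed point. ∎

Call a finite sequence of positive pairs $(v_\ell,\gamma_\ell)_{\ell\ge1}$ an *orbit* if, with $v_0=1$,
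$$v_\ell=\mathcal V_\ell(v_{\ell-1},\gamma_\ell)\quad(\ell\ge1),\qquad\gamma_{\ell-1}=\Gamma_\ell(v_{\ell-1},\gamma_\ell)\quad(\ell\ge2).$$
Write $\alpha_\ell=\gamma_\ell v_\ell/(1+\gamma_\ell v_\ell)$. The positive fixed points of (6) are exactly the orbits of length $L$ with $\alpha_L=\mu$.

**Lemma 4.** *There is $\bar\alpha>0$ with the following property. An orbit with state $(v_\ell,\alpha_\ell)=(v,\alpha)$ at an odd index, where $\alpha\le\bar\alpha$, can be continued for two more stages. In every continuation, $v'=v_{\ell+2}$ and $\alpha'=\alpha_{\ell+1}=\alpha_{\ell+2}$ satisfy*
$$
v'=F_b(v)(1+O(\alpha)),\qquad
\alpha'=\alpha\Big[\frac{F_b(v)}{vF_b'(v)}+O(\alpha\sqrt v)\Big]. \tag{23}
$$
*Put $x=a\sqrt v$, $y=\kappa\alpha$ and $w=x+y+|\varepsilon|$. For small $w$, the new values satisfy*
$$
x'=x\big[1+\tfrac12(\varepsilon-x-y)+O(w^2)\big],\qquad
y'-y=\tfrac12xy\,(1+O(w)). \tag{24}
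$$

*Proof.* By (15), continuing by one stage means solving $\alpha^-(v,s)=\alpha$ and taking $\alpha^+(v,s)$ as the new value. The function $\alpha^-$ is continuous and nondecreasing in $s$. By (16), (17) and (19), it is comparable to $s$ for small $s$, uniformly in $v$. A solution therefore exists, and every solution is $O(\alpha)$.

Dividing the two expansions (19), and using $F_b(v)/v-F_b'(v)=O(\sqrt v)$, gives the formula for $\alpha'$. The linear stage leaves $\alpha'$ unchanged. The formula for $v'$ follows from (15).

For (24), integrate (17) and use (18) to obtain
$$
F_b'(v)=\chi-\tfrac32x+O(xw),\qquad F_b(v)/v=\chi-x+O(xw).
$$
With (23), these give the formula for $y'$. They also give $s=\alpha(1+O(w))$ in the ReLU stage. By (15) and (19), that stage multiplies the variance by
$$
\frac{\chi-x-2\alpha+O(w^2)}{1-\alpha+O(w^2)}=1+\varepsilon-x-\alpha+O(w^2).
$$
By (16), the linear stage multiplies it by $1-(\kappa-1)\alpha+O(w^2)$. The square root of the product gives the formula for $x'$. ∎

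## Appendix D: Proof of Theorem 1

Fix a small $\xi>0$. Constants $C$ and $O(\cdot)$ depend only on $S_{\max}$, while $C_\xi$ may also depend on $\xi$. We take $\delta$ and $|\varepsilon|$ sufficiently small in terms of $\xi$ and $S_{\max}$. The notation $o(1)$ refers to $(\delta,\varepsilon)\to0$ at fixed $\xi$, uniformly over orbits and spectra.

For an orbit, define
$$u=(1+\gamma_1/\delta)^{-1},\qquad x_j=a\sqrt{v_{2j+1}},\qquad y_j=\kappa\alpha_{2j+1}.$$
Every $u\in(0,1)$ determines a first pair $(v_1,\gamma_1)$. We will show that the orbit continues indefinitely and estimate $y_D=\kappa\alpha_L$.

### A. The First Layers

By (17), $q(v):=(F(v)/v)^{3/2}/F'(v)=1+O(v)$ and $\sqrt v-\sqrt{F(v)}\ge cv$. Hence $F^j(u)\le F^j(1)\to0$ and $\sum_{i\ge j}F^i(u)\le C\sqrt{F^j(u)}$. It follows that
$$
h_j(u):=a\frac{1-u}{u}\frac{F^j(u)^{3/2}}{(F^j)'(u)}
=a(1-u)\sqrt u\prod_{i<j}q(F^i(u))
=h(u)+O\big(\sqrt{F^j(1)}\big). \tag{25}
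$$
The product converges uniformly and is bounded away from $0$ and $\infty$. This proves the properties of $h$ stated after (10).

With $t=\gamma_1/\delta$, we have $\mathcal E_1^+=\mathbb E[S_{\rm in}^2/(1+tS_{\rm in}^2)]=u(1+O(\sqrt\delta))$. Since $tu=1-u$,
$$v_1=u(1+o(1)),\qquad\alpha_1=\delta(1-u)(1+o(1)).$$
Choose $J=J(\xi)$ with $a\sqrt{F^J(1)}\le\xi/2$. By (17), the ratios $F_b/F$ and $F_b'/F'$ are uniformly $1+O(|\varepsilon|)$. Also, $\ln F$ and $\ln F'$ are Lipschitz functions of $\ln v$. Applying (23) $J$ times therefore gives
$$
v_{2J+1}=F^J(u)(1+o(1)),\qquad
y_J=\kappa\delta\,\frac{1-u}{u}\,\frac{F^J(u)}{(F^J)'(u)}(1+o(1)).
$$
In view of (25),
$$
x_J\le\xi,\qquad \max_{j\le J}y_j\le C_\xi\delta,\qquad x_Jy_J=\kappa\delta\big(h(u)+O(\xi)\big). \tag{26}
$$

Put $H=\kappa h_*\delta$ and $y_\pm=\omega\pm\varepsilon$. Then $y_+y_-=2H$ and $0<y_\pm\le2\omega$. Thus $y_\pm\ge H/\omega$, and
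$$
y_j/y_\pm\le C_\xi\omega=o(1),\qquad j\le J. \tag{27}
$$
We may assume that $10\omega\le\xi$.

### B. The Nearly Conserved Quantity

Consider any $j\ge J$ such that $y_i\le2y_+$ for $J\le i\le j$. We remove this restriction at the end of the subsection.

For small $\xi$, as long as $x_i\le\xi$, (24) gives
$$
x_{i+1}\le x_i\big[1+\tfrac18(5|\varepsilon|-3x_i)\big],\qquad y_{i+1}-y_i\ge\tfrac13x_iy_i .
$$
If $x_i\ge5|\varepsilon|$, then $x_{i+1}\le x_i-x_i^2/4$. Otherwise, $x_{i+1}<10|\varepsilon|\le\xi$. So $x_i\le\xi$ throughout, and $y_i$ increases. The indices with $x_i\ge10|\varepsilon|$ form an initial segment, and telescoping gives
$$
\sum_{J\le i<j:\ x_i\ge10|\varepsilon|}x_i^2\le4\xi,\qquad\sum_{J\le i<j}x_iy_i\le3y_j. \tag{28}
$$

Let $I_i=x_iy_i+y_i^2/2-\varepsilon y_i$. By (24), one layer changes $xy$ by
$$\tfrac12xy(\varepsilon-y)+O(xyw^2),$$
and it changes $y^2/2-\varepsilon y$ by
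$$\tfrac12xy(y-\varepsilon)+O(xyw^2).$$
The leading terms cancel. Define $p_j=\max_{J\le i\le j}x_iy_i$ and $\Lambda_j=H+|\varepsilon|y_j+y_j^2$. Using (28),
$$
|I_j-I_J|\le C\sum_{i=J}^{j-1}x_iy_i(x_i^2+y_i^2+\varepsilon^2)
\le C\xi p_j+C(y_j^2+\varepsilon^2)y_j\le C\xi(p_j+\Lambda_j).
$$
No constant here depends on $j$. By (26), $I_J=\kappa\delta h(u)+O(\xi H)$, so
$$
x_jy_j=\kappa\delta h(u)+\varepsilon y_j-\tfrac12y_j^2+O\big(\xi(p_j+\Lambda_j)\big).
$$
The same identity holds at the earlier indices, and $\Lambda_i$ increases. Taking the maximum and absorbing $C\xi p_j$ shows that $p_j\le C\Lambda_j$. Substitution in (24) yields
$$
y_{j+1}-y_j=\tfrac12\big[\kappa\delta h(u)+\varepsilon y_j-\tfrac12y_j^2\big]+O(\xi\Lambda_j). \tag{29}
$$

Now $\tfrac12(H+\varepsilon y-y^2/2)=\tfrac14(y+y_-)(y_+-y)$. We also have
$$\Lambda_j\le3y_+(y_j+y_-).$$
To see this, use $H=y_+y_-/2$ and $y_j\le2y_+$, together with $|\varepsilon|\le y_+$ for $\varepsilon\ge0$ and $|\varepsilon|\le y_-$ for $\varepsilon<0$. Hence there is a constant $C_1$ such that, with $\lambda_\pm=(1\pm C_1\xi)y_+$,
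$$
\begin{aligned}
y_{j+1}-y_j&\le\tfrac14(y_j+y_-)(\lambda_+-y_j)&&\text{for every }u,\\
y_{j+1}-y_j&\ge\tfrac14(y_j+y_-)(\lambda_--y_j)&&\text{for }u=u_*.
\end{aligned} \tag{30}
$$
By (27), $y_J<\lambda_+<2y_+$. Since $(y_j+y_-)/4<1$, the first inequality preserves $y_j<\lambda_+$. By induction, every orbit continues indefinitely, (30) holds for all $j\ge J$, and
$$
y_j<\lambda_+\qquad\text{for all }j\ge0. \tag{31}
$$

### C. Comparison with the Riccati Solution

For $0\le y<\lambda$, define the increasing function
$$
T_\lambda(y)=\ln(1+y/y_-)-\ln(1-y/\lambda),\qquad
T_\lambda^{-1}(\tau)=\frac{\lambda y_-(e^\tau-1)}{\lambda+y_-e^\tau}.
$$
Direct substitution gives $T_{y_+}^{-1}(\omega t/2)=\kappa Y(t)$. Replacing $y_+$ by $\lambda_\pm$ changes the inverse by a factor between $1-C_1\xi$ and $1+C_1\xi$.

For $\lambda=\lambda_\pm$, the step $y\mapsto y+\frac14(y+y_-)(\lambda-y)$ increases $T_\lambda$ by
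$$
\ln\Big(1+\frac{\lambda-y}{4}\Big)-\ln\Big(1-\frac{y+y_-}{4}\Big)
=\frac{\lambda+y_-}{4}+O(\omega^2)=\frac\omega2(1+O(\xi)).
$$
By (27), $0\le T_{\lambda_\pm}(y_J)\le C_\xi\omega$. Sum the comparisons (30) over $J\le j<D$. For $D$ larger than a constant depending on $\xi$ and $S_{\max}$, we obtain
$$
\begin{aligned}
\alpha_L&\le(1+C\xi)\,Y((1+C\xi)D)&&\text{for every orbit},\\
\alpha_L&\ge(1-C\xi)\,Y((1-C\xi)D)&&\text{for an orbit with }u=u_*.
\end{aligned} \tag{32}
$$
If $y_j$ reaches $\lambda_-$ by layer $D$, the second bound holds directly, because $y_j$ increases and $\kappa Y\le y_+$.

Choose $\xi$ with $\max(C,C_1)\xi<\eta$, and make $\omega$ small enough that $2Y(\infty)\le\mu_0$. By (32), there is no positive fixed point at $\mu=(1+\eta)Y((1+\eta)D)$. Lemma 3 and monotonicity in $\mu$ prove (a). The same argument with (31) proves (c).

Under the hypothesis of (b), the orbit with $u=u_*$ is a fixed point for some $\mu'\ge\mu$. Lemma 1 and Jensen's inequality in (8) give
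$$\mathrm{mse}_k\ge(1+\gamma_1/\delta)^{-1}=u_* .\qquad∎$$

## Appendix E: Proof of Theorem 2

*Part (a).* By (18), $\chi<1$. Along any orbit, Lemma 1 and the bound $F_b(v)\le\chi v$ give $v_{2j+1}\le\chi^j$. Also $\alpha_1\le\delta$. By (23),
$$\alpha_L\le\delta\prod_{j\ge0}(1+C\chi^{j/2})=:C_2\delta,$$
provided that $C_2\delta\le\bar\alpha$. If also $2C_2\delta\le\mu_0$, Lemma 3 gives recovery at $\mu=2C_2\delta$, and hence at all larger $\mu$.

*Part (b).* Now $\chi>1$, so we can choose $\underline v\in(0,1/3]$ with $F_b(\underline v)>\underline v$. By strict concavity, there is $c_1\in(0,1/2)$ such that
$$vF_b'(v)/F_b(v)\le1-2c_1\qquad\text{on }[\underline v,1].$$
Put $t=2\mu(1-c_1)^D/(\delta\underline v)$. It suffices to show that $\mathrm{mse}_k\ge1-t$, so assume that $t\le1$.

We prove by induction on $k$ that $v_{k\ell}\ge\underline v$ for all odd $\ell$ and that $\gamma_{k1}\le\delta t$. This holds for $k=0$, when each layer acts on the variance by $F_b$.

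Consider the reverse pass of iteration $k$. If $\beta_{k\ell}\le\mu$ and $\mu$ is small, then (20) and (22) give $\gamma_{k+1,\ell}v_{k,\ell-1}\le C\mu$. In a linear stage, (16) and (22) give $\beta_{k,\ell-1}\le\beta_{k\ell}$. In a ReLU stage, (19) and (22) give $\beta_{k,\ell-1}\le(1-c_1)\beta_{k\ell}$. Starting from $\beta_{kL}=\mu$, we obtain $\beta_{k1}\le\mu(1-c_1)^D$, and hence $\gamma_{k+1,1}\le\delta t$.

In the next forward pass, $S_{\rm in}^2\le3/2$ gives
$$v_{k+1,1}\ge\mathcal E_1^+\ge(1+3t/2)^{-1}\ge\underline v .$$
Since the variances are nonincreasing in $k$, each later stage has $s=\gamma_{k+1,\ell}v_{k+1,\ell-1}\le C\mu$. By (15), (16) and (19), a layer therefore maps any variance $v\ge\underline v$ to at least $(1-C\mu)F_b(\underline v)$. For small $\mu$ this is at least $\underline v$, which completes the induction.

Jensen's inequality now gives $\mathrm{mse}_k\ge1/(1+t)\ge1-t$. ∎
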